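# Fixed Costs and the Survival of AMM Price Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbitrage corrects an automated market maker (AMM) only when the profit covers the execution cost, and that profit scales with the depth of the pool. Depth in turn falls with the price and grows with the fees that arbitrage pays. This paper asks whether the resulting loop runs forever. We study a constant-product pool that reinvests its fees and trades only with arbitrageurs, each of whom pays a fixed numeraire cost. Log-returns are i.i.d., with a continuous positive density and an exponential moment. When the optimal trade is made in every block in which it pays, we determine exactly when trading continues forever with probability one, with probability strictly between zero and one, or with probability zero. We then show that if the square root of the price is a supermartingale and the fee is at most two thirds, only finitely many trades ever occur, under every execution rule whose trades cover their cost and do not exceed the optimal size. This threshold is sharp for fast blocks. Finally, for optimal trades, small fees and per-block volatility well below the fee, we show that the survival probability in the intermediate regime is an incomplete beta function, up to an error that is uniform in the cost and the initial depth.

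## I. Introduction

Li, Dahmani and Cai [1] model AMM price tracking as a feedback loop and prove that the tracking error is geometrically ergodic. Their theorem assumes a uniform cap on the no-trade band and a uniform chance of correcting large errors. Their example is a constant-product pool with a fixed execution cost. In that example the band is itself an output of the loop. A falling price drains the numeraire reserve, so the fixed cost weighs more and the band widens. Fewer trades then occur, and fewer fees arrive to rebuild the reserve. Does a pool left to this feedback remain worth arbitraging?

Earlier work treats the two halves of the question separately. Tassy and White [2] and Lee, Tung and Wang [3] compute the growth rate of pools with reinvested fees under continuous arbitrage without fixed costs; see also [4]. The authors of [3] observe that fixed costs would break the scale homogeneity of their model and leave them untreated. Milionis, Moallemi and Roughgarden [5] include gas costs and show how loss-versus-rebalancing [6] divides among fees, gas and arbitrage profit, but they hold liquidity fixed and pay fees out. Later work covers general block times [7], vanishing fees [8] and proportional external costs [9]. To our knowledge, the possibility that arbitrage stops permanently has not been analyzed.

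We say that the pool *freezes* if it trades only finitely often, and *survives* otherwise. We assume arbitrage-only flow, a constant numeraire cost and the disturbance model of [1]. Let $\mu$ and $\sigma^2$ be the mean and variance of the per-block log-return $w$. There are three main results.

1. Suppose the optimal trade is made whenever it pays. Survival is certain if and only if $\mu\ge0$. It is possible if and only if the same pool without fixed costs has a strictly positive growth rate (Theorem 1). The law of the tracking error converges geometrically if and only if $\mu>0$, and at $\mu=0$ its second moment diverges (Corollary 1).
2. If $\mathbb E e^{w/2}\le1$ and the fee is at most $2/3$, the pool freezes almost surely under every execution rule whose trades cover their cost and do not exceed the optimal size (Theorem 2). This includes martingale prices. For Gaussian returns the condition is $\mu\le-\sigma^2/4$, and at each such fee the constant $1/4$ is optimal.
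3. Let $\mu=-\kappa\sigma^2/8$ with $0<\kappa<2$, and let the optimal trade be made whenever it pays. If the fee $\gamma$ and the ratio $\sigma/\gamma$ are small, a correctly priced pool of value $V$ facing cost $c$ survives with probability close to
$$
I_r(\kappa,2-\kappa),\qquad r\approx\frac{\gamma}{\gamma+\sqrt{2c/V}},
$$
where $I_r(a,b)$ is the Beta$(a,b)$ distribution function (Theorem 3).

The value $-\sigma^2/4$ can be anticipated from the continuous-time growth rates in [2], [3]. Here it becomes an exact obstruction for discrete blocks and general execution rules. The probabilistic tools are classical: the Poisson equation [10], Lamperti's logarithmic test function [11] and perturbed test functions [12].

## II. Closed-Loop Model with Endogenous Depth

Let $P_n=P_{n-1}+w_n$ be the reference log-price in block $n$, and put $S_n=e^{P_n}$. After block $n$ the pool holds $X_n>0$ units of the risky asset and $Y_n>0$ units of the numeraire. As in [1], the errors before and after execution are
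$$
x_n=P_n-\log\frac{Y_{n-1}}{X_{n-1}},\qquad z_n=P_n-\log\frac{Y_n}{X_n},
$$
so $x_{n+1}=z_n+w_{n+1}$. The fee multiplier is $\eta\in(0,1)$, and we write $G=1/\eta$ and $\gamma=\log G$. Each trade costs the arbitrageur $c>0$ units of numeraire. There are no deposits, withdrawals or other traders. Define the invariant, the value and the *log-depth* by
$$
k=XY,\qquad V=Y+SX,\qquad d=\log\frac{GkS}{c^2}.
$$

Fees remain in the reserves. A *buy* and a *sale* of size $t>0$ therefore act, respectively, by
$$
(X,Y)\mapsto\Big(\frac X{1+t},\,Y(1+Gt)\Big),\qquad
(X,Y)\mapsto\Big(X(1+Gt),\,\frac Y{1+t}\Big). \tag{1}
$$
Either trade multiplies $k$ by $(1+Gt)/(1+t)\in(1,G)$. Its *gross profit* is the decrease in $V$ at the current reference price.

The first proposition restates the constant-product example of [1] in the coordinates $(x,d)$ and records what the trade does to the pool.

**Proposition 1 (Optimal trade).** *Let the current error be $x$, and put $u=(|x|-\gamma)_+$. A trade with positive gross profit exists if and only if $u>0$. It is a buy if $x>0$ and a sale if $x<0$, and the optimal size is $t^\star=e^{u/2}-1$. The optimal gross profit exceeds $c$ if and only if*
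$$
u>b(d):=4\operatorname{arsinh}\big(\tfrac12e^{-d/4}\big).
$$
*The optimal trade increases $d$ by $\phi(u)$ and moves the error to $T(x)$, where*
$$
\phi(u)=\log\big(G-(G-1)e^{-u/2}\big),\qquad T(x)=\operatorname{sgn}(x)\,(\gamma-\phi(u)).
$$

*Proof.* A buy earns $SXt/(1+t)-GYt$, and $SX=Ye^x$. This concave function of $t$ takes positive values exactly when $x>\gamma$. Its maximum is then at $(1+t)^2=e^u$ and equals $GY(t^\star)^2$. Since $Y=\sqrt{kS}\,e^{-x/2}$, the maximum is $4ce^{d/2}\sinh^2(u/4)$. By (1), the trade raises $\log k$ by $\phi(u)$ and lowers $x$ by $u+\phi(u)$. Exchanging $Y$ and $SX$ gives the case of a sale. ∎

Set $T(x)=x$ for $|x|\le\gamma$. We will use the elementary bounds
$$
0\le\phi(u)<\gamma,\qquad \phi(u)\le\tfrac12(G-1)u,\qquad b(d)\le2e^{-d/4},\qquad |b'(d)|\le1. \tag{2}
$$

*Remark 1.* The radius $\gamma+b(d)$ is unbounded as $d\to-\infty$, so the uniform hypotheses of [1] do not hold here. Moreover, a sale earns less than $Y$. If $Y\le c$, no fall in the reference price triggers a sale. The finite no-trade radius stated in [1, Proposition 1] thus requires $Y>c$ in that direction.

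*Prompt execution.* Our benchmark rule makes the optimal trade in every block in which its gross profit exceeds $c$. With $x=z+w$ and $u=(|x|-\gamma)_+$, it defines the Markov chain
$$
(z,d)\mapsto
\begin{cases}
\big(T(x),\ d+w+\phi(u)\big),& u>b(d+w),\\
\big(x,\ d+w\big),&\text{otherwise.}
\end{cases} \tag{3}
$$
Call a block *priced out* if $0<u\le b(d+w)$. Call a state *settled* if
$$
|z|\le\gamma+b(d). \tag{4}
$$
Every state produced by (3) is settled, and we always start this chain from a deterministic settled state. Since $V=2\sqrt{kS}\cosh(z/2)$ and $e^{b(d)/4}\le1+e^{-d/4}$, settled states satisfy
$$
V\le2c\,(1+e^{d/4})^2. \tag{5}
$$

## III. Main Survival Results

### A. Assumptions

Prices and trades are adapted to a filtration $(\mathcal F_n)$. Both assumptions below are in force throughout.

**Assumption 1 (Admissible execution).** Each block executes a finite, possibly empty, sequence of trades. Each executed trade has gross profit greater than $c$, and its size is at most the optimal size at the state it meets.

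Ordering, delay, failure and partial correction are otherwise arbitrary and may depend on the whole past. Prompt execution is admissible. Because $\phi<\gamma$, an admissible trade preserves the sign of the error, so all trades in a block have the same direction.

**Assumption 2 (Disturbance).** The $w_n$ are identically distributed, and $w_{n+1}$ is independent of $\mathcal F_n$. They have a continuous, strictly positive density $f$, and $\mathbb Ee^{\alpha|w_1|}<\infty$ for some $\alpha>0$.

This is the disturbance model of [1]. We write $\mu=\mathbb Ew_1$. Fast blocks are described by the family
$$
w=-\kappa\sigma^2/8+\sigma\xi,\qquad \sigma\downarrow0, \tag{6}
$$
where $\xi$ has mean zero, variance one and a fixed law as in Assumption 2. The letter $C$ denotes finite positive constants that may change between occurrences.

### B. Shallow and Deep Pools

Under negative drift, a pool cannot keep trading unless its value tends to infinity.

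**Proposition 2.** *If $\mu<0$, then under any admissible execution rule, almost surely the pool freezes or $V_n\to\infty$.*

*Proof.* A sale lowers $Y$ by more than $c$, and a buy requires $SX>c$. Fix $K$ and suppose $V_m\le K$. Then $Y_m\le K$, $S_mX_m\le K$ and $k_mS_m\le K^2$. Put $W_j=P_{m+1+j}-P_{m+1}$ and consider
$$
E=\{w_{m+1}\le-K_1\}\cap\big\{|W_j-\mu j|\le K_0+|\mu|j/4\ \text{ for all }j\ge0\big\}.
$$
By the strong law we can choose $K_0$ so that the second event has probability at least $1/2$. On that event, $W_j\le K_0$ and $W_j-W_i/2\le2K_0$ whenever $0\le i\le j$.

Suppose $E$ occurs and the first buy after block $m$ falls in block $m+1+j$. At most $K/c$ sales occur between block $m$ and this buy, so $k\le k_mG^{K/c}$ just before it. If there has been no such sale, then just before the buy
$$
SX\le Ke^{-K_1+K_0}.
$$
Otherwise let the last sale be in block $m+1+i$. It left a negative error, so $X\le\sqrt{k/S_{m+1+i}}$. Just before the buy we then have
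$$
SX\le\sqrt{kS_{m+1}}\;e^{W_j-W_i/2}\le KG^{K/(2c)}e^{-K_1/2+2K_0}.
$$
For $K_1$ large, both bounds are below $c$, a contradiction. Hence on $E$ there is no further buy, and there are at most $K/c$ further sales.

It follows that $\mathbb P(\text{freeze}\mid\mathcal F_m)\ge\frac12\mathbb P(w_1\le-K_1)>0$ on $\{V_m\le K\}$. By Lévy's zero–one law, the pool freezes almost surely on the event that $V_m\le K$ infinitely often. Let $K\to\infty$. ∎

A deep pool behaves almost like the *cost-free chain* $z\mapsto T(z+w)$, whose kernel we call $Q$. This chain enters $[-\gamma,\gamma]$ in one step. From there, $Q$ dominates Lebesgue measure on $[-\gamma,\gamma]$ multiplied by $\min_{[-2\gamma,2\gamma]}f$. By Doeblin's theorem it has a unique invariant law $\pi$, and $Q^n(z,\cdot)\to\pi$ in total variation, geometrically and uniformly in $z\in\mathbb R$. Define
$$
\bar\phi(z)=\mathbb E\,\phi\big((|z+w_1|-\gamma)_+\big),\qquad g=\int\bar\phi\,d\pi>0,\qquad \Lambda=\mu+g.
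$$
The number $\Lambda$ is the growth rate of $\log(kS)$ without fixed costs. It depends only on the fee and the law of $w_1$.

**Proposition 3.** *Under prompt execution there are $\beta>0$ and a bounded function $\chi$ such that $N_n=d_n+\chi(z_n)$ and $\Delta_n=N_{n+1}-N_n$ satisfy*
$$
\mathbb P(\text{block }n+1\text{ is priced out}\mid\mathcal F_n)\le Ce^{-\beta d_n}, \tag{7}
$$
$$
|\Delta_n-w_{n+1}|\le C,\qquad\big|\mathbb E[\Delta_n\mid\mathcal F_n]-\Lambda\big|\le Ce^{-\beta d_n}. \tag{8}
$$

*Proof.* For (7) we may assume $d=d_n\ge0$, so that $|z_n|\le\gamma+2$. The event $|w_{n+1}|>d/2$ has probability at most $Ce^{-\alpha d/2}$. Outside it, a priced-out block requires
$$
\gamma<|z_n+w_{n+1}|\le\gamma+2e^{-d/8}.
$$
This confines $w_{n+1}$ to a set of length $4e^{-d/8}$ inside a fixed compact interval, where $f$ is bounded. This proves (7).

The series $\chi=\sum_{j\ge0}(Q^j\bar\phi-g)$ converges uniformly and solves $\bar\phi+Q\chi-\chi=g$. The first bound in (8) holds because $\phi$ and $\chi$ are bounded. A cost-free step would give $\Delta_n$ conditional mean exactly $\mu+g$. The actual step differs from it only in a priced-out block, and then $\Delta_n$ differs by at most $\gamma+2\|\chi\|_\infty$. The second bound follows from (7). ∎

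### C. Survival Theorem

**Theorem 1.** *Under prompt execution, for every $c>0$ and every settled initial state, the survival probability $q$ satisfies*
$$
q=1\ \text{ if }\mu\ge0,\qquad 0<q<1\ \text{ if }\mu<0<\Lambda,\qquad q=0\ \text{ if }\Lambda\le0.
$$
*Almost surely on survival, $d_n/n\to\Lambda$ and only finitely many blocks are priced out. Almost surely on freezing, $z_n/n\to\mu$ and $d_n/n\to\mu$.*

*Proof.* In a frozen pool, $z_n-P_n$ and $d_n-P_n$ are eventually constant. This gives the last assertion. Together with (4), it also shows that $d_n\to\infty$ implies survival. If $\mu<0$, the converse holds almost surely by Proposition 2 and (5).

Suppose first that $\Lambda>0$. The martingale $Z_n=\sum_{j<n}(\Delta_j-\mathbb E[\Delta_j\mid\mathcal F_j])$ has increments with second moments bounded uniformly in the initial state. The Hájek–Rényi–Chow inequality [13] gives
$$
\mathbb P\big(|Z_n|\ge K+\Lambda n/4\text{ for some }n\big)\le\sum_{n\ge1}\frac C{(K+\Lambda n/4)^2}\le\frac CK .
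$$
Choose $D$ so that the drift error in (8) is at most $\Lambda/2$ when $d_n\ge D$. If $d_0\ge D+K+2\|\chi\|_\infty$, induction shows that $d_n\ge D+\Lambda n/4$ for all $n$, outside the exceptional event. Therefore
$$
\mathbb P(d_n\to\infty)\to1\quad\text{as }d_0\to\infty,\text{ uniformly over settled states.} \tag{9}
$$

If $\mu\ge0$, then $d_n\ge d_0+P_n-P_0$ is almost surely unbounded above. The strong Markov property and (9) give $d_n\to\infty$ almost surely, so $q=1$. If $\mu<0<\Lambda$, one large positive return makes $d_1$ large, so $q>0$. The proof of Proposition 2 with $m=0$ gives $q<1$.

In both cases survival coincides almost surely with $d_n\to\infty$. On that event, (8) and $Z_n/n\to0$ yield $d_n/n\to\Lambda$. The bounds in (7) are then summable, and the conditional Borel–Cantelli lemma leaves only finitely many priced-out blocks.

Now suppose $\Lambda\le0$, which forces $\mu<0$. For every real $y$,
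$$
\log\max\{1+y,\tfrac12\}\le y-\tfrac14y^2\,\mathbf 1\{|y|\le\tfrac12\}+|y|\,\mathbf 1\{|y|>\tfrac12\}.
$$
Let $h(N)=\log\max\{N,1\}$. When $N_n\ge2$, the left side at $y=\Delta_n/N_n$ is at least $h(N_{n+1})-h(N_n)$. The variable $\Delta_n$ is within a constant of $w_{n+1}$, which has unbounded support and a finite third moment. So there is $v>0$ such that, for large $N_n$,
$$
\mathbb E\big[\Delta_n^2\mathbf 1\{|\Delta_n|\le N_n/2\}\mid\mathcal F_n\big]\ge v,\qquad
\mathbb E\big[|\Delta_n|\mathbf 1\{|\Delta_n|>N_n/2\}\mid\mathcal F_n\big]\le CN_n^{-2}.
$$
By (8), once $N_n$ exceeds some level $D'$,
$$
\mathbb E[h(N_{n+1})-h(N_n)\mid\mathcal F_n]\le\frac{Ce^{-\beta N_n}}{N_n}-\frac v{4N_n^2}+\frac C{N_n^3}\le0 .
$$
Started at any time $m$ and stopped when $N_n\le D'$, the process $h(N_n)$ is a nonnegative supermartingale, so it has a finite limit. Taking the union over $m$ gives $\mathbb P(d_n\to\infty)=0$, and hence $q=0$. ∎

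Neither the size of the cost nor the initial depth affects which of the three cases holds. In the middle case, the same pool may eventually stay inside the fee band forever, or may accumulate an error that grows linearly in time.

### D. A Threshold for Every Admissible Execution Rule

One might hope to rescue a pool by delaying, splitting or reordering trades. The next theorem limits what any such rule can do.

**Theorem 2.**

*(a) Suppose $\eta\ge1/3$ and $M:=\mathbb Ee^{w_1/2}\le1$. For every $c>0$, all initial reserves and every admissible execution rule, the pool freezes almost surely.*

*(b) Fix $\eta\in(0,1)$ and let returns follow (6) with $\kappa<2$. For all sufficiently small $\sigma$, prompt execution gives $q>0$ for every $c>0$ and every settled initial state.*

For Gaussian returns in (6), $M\le1$ is equivalent to $\kappa\ge2$, so the two parts meet.

*Proof.* We use a potential that no admissible trade can increase:
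$$
U=\log Y+H(z),\qquad H(z)=\frac{e^{z/2}}{\cosh(\gamma/2)} .
$$

A buy of size $t$ at error $x=\gamma+u$ changes $U$ by
$$
\log(1+Gt)-H(x)\Big(1-\frac1{\sqrt{(1+t)(1+Gt)}}\Big).
$$
Admissibility gives $H(x)=\frac{2G}{1+G}e^{u/2}\ge\frac{2G}{1+G}(1+t)$. So the change is at most
$$
L_+(t)=\log(1+Gt)-\frac{2G}{1+G}\Big(1+t-\sqrt{\frac{1+t}{1+Gt}}\Big).
$$
A sale at error $x=-\gamma-u$ changes $U$ by $-\log(1+t)+H(x)\big(\sqrt{(1+t)(1+Gt)}-1\big)$. Here $H(x)=\frac2{1+G}e^{-u/2}\le\frac2{(1+G)(1+t)}$, so the change is at most
$$
L_-(t)=-\log(1+t)+\frac2{1+G}\Big(\sqrt{\frac{1+Gt}{1+t}}-\frac1{1+t}\Big).
$$
Both bounds are equalities at the optimal size.

The inequality $\sqrt{1+y}\le1+y/2$ gives $L_-(t)\le-\log(1+t)+t/(1+t)\le0$. For $L_+$, put $p=1+Gt\ge1+t$. Then
$$
\begin{aligned}
L_+'(t)&=\frac G{1+G}\Big(\frac{1+G}p-2-\frac{G-1}{(1+t)^{1/2}p^{3/2}}\Big)\\
&\le\frac G{1+G}\Big(\frac{1+G}p-2-\frac{G-1}{p^2}\Big)
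=-\frac{G\,(p-1)(2p+1-G)}{(1+G)\,p^2}.
\end{aligned}
$$
This is nonpositive when $G\le3$. Since $L_+(0)=0$, no admissible trade increases $U$ when $\eta\ge1/3$.

(a) Jensen's inequality gives $\mu<0$. Also
$$
V=e^Ue^{-H(z)}(1+e^z)\le Ce^U.
$$
By Proposition 2 it suffices to show that $\mathbb P(U_n\to\infty)=0$.

Fix $m$ and let $\tau=\inf\{n\ge m:U_n<1\}$. The reserve $Y$ falls only in blocks of sales. Such a block ends with $z<0$, and hence with $\log Y\ge U-1$. Therefore
$$
\log Y_n\ge\underline y:=\min\{\log Y_m,0\}\qquad\text{for }m\le n<\tau .
$$
Define
$$
Z_n=U_m+\sum_{j=m+1}^nH(z_{j-1})\big(e^{w_j/2}-M\big).
$$
Since $M\le1$ and $H(z_{n-1})e^{w_n/2}=H(x_n)$, induction gives
$$
Z_n\ge\log Y_{n-1}+H(x_n)\ge U_n\qquad\text{for }n>m .
$$
Thus $Z_{n\wedge\tau}-\underline y$ is a nonnegative local martingale, and it converges almost surely. So $U_n$ is bounded above on $\{\tau=\infty\}$. If $U_n\to\infty$, then $\tau=\infty$ for some $m$. This proves (a).

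(b) Run the cost-free chain with $z\sim\pi$, and put $x=z+w$ and $u=(|x|-\gamma)_+$. Since $2\log Y=\log(kS)-z$, stationarity shows that the mean increment of $U$ is $\Lambda/2$. Splitting the increment into the price move and the trade gives
$$
\frac\Lambda2=(M-1)\int H\,d\pi+\mathbb E\,L_{\operatorname{sgn}x}(e^{u/2}-1). \tag{10}
$$
Here $M-1=(2-\kappa)\sigma^2/16+O(\sigma^3)$ and $\int H\,d\pi\ge2/(1+G)$.

The functions $L_\pm$ are smooth, grow at most linearly, and satisfy $L_\pm(0)=L_\pm'(0)=0$. Hence $|L_\pm(t)|\le Ct^2$, and the last term in (10) is at most $C\,\mathbb E[u^2e^u]$ in absolute value. By stationarity,
$$
2\gamma\,\mathbb Eu\le\mathbb E[x^2-T(x)^2]=2\mu\,\mathbb Ez+\mathbb Ew^2=O(\sigma^2).
$$
Since $u\le|w|$,
$$
\mathbb E[u^2e^u]\le C\sqrt\sigma\,\mathbb Eu+\mathbb E\big[w^2e^{|w|}\mathbf 1\{|w|>\sqrt\sigma\}\big]=O(\sigma^{5/2}).
$$
Thus $\Lambda>0$ for small $\sigma$, and Theorem 1 applies. ∎

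### E. A Corollary on Convergence Rates

We can now say how much of the geometric convergence in [1] remains when the band is generated by the pool.

**Corollary 1.** *Under prompt execution:*

*(i) If $\mu>0$, the law of $z_n$ converges to $\pi$ geometrically in total variation.*

*(ii) If $\mu=0$, it converges to $\pi$, but for large $n$ its distance from $\pi$ is at least $C^{-1}n^{-1/2}$, and $\mathbb Ez_n^2\ge C^{-1}\sqrt n$.*

*(iii) If $\mu<0$, the laws of $z_n$ are not tight.*

*Proof.* Start a cost-free chain from $z_{\lfloor n/2\rfloor}$ and drive it by the same returns. It agrees with the pool unless a later block is priced out. So the distance to $\pi$ is at most a geometrically small term plus the probability of a priced-out block after time $\lfloor n/2\rfloor$. For $\mu\ge0$ that probability tends to zero by Theorem 1. For $\mu>0$ it decays geometrically, by (7), the bound $d_j\ge d_0+P_j-P_0$ and Chernoff's inequality. Part (iii) follows from $q<1$.

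It remains to prove the lower bounds for $\mu=0$. If $Y_0>c$, a sufficiently negative $w_1$ triggers a sale, since the profit $Y_0(1-e^{-u/2})^2$ approaches $Y_0$. That sale leaves $Y_1=Y_0e^{-u/2}\le c$. So in all cases there are $m\in\{0,1\}$ and $K$ with $\mathbb P(Y_m\le c,\ z_m\le K)>0$.

On this event no trade occurs while the log-price stays at or below $P_m$. Sales are impossible because $Y\le c$. The best profit from a buy is nondecreasing in the price, and it was at most $c$ at time $m$.

A centered random walk with finite positive variance stays nonpositive for $n$ steps with probability asymptotic to a positive multiple of $n^{-1/2}$ [14, XII.7 and XVIII.5]. The events
$$
\Big\{\max_{m\le j\le n}P_j\le P_m\Big\},\qquad\{P_n-P_m\le-K-\sqrt n\}
$$
are both decreasing in the independent returns, so they are positively correlated by Harris's inequality. The probability of the second is bounded below by the central limit theorem. Hence $\mathbb P(z_n\le-\sqrt n)\ge C^{-1}n^{-1/2}$. Both lower bounds follow, since $\pi$ is supported on $[-\gamma,\gamma]$. ∎

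## IV. Survival Probability and Calibration

We now compute $q$ in the intermediate regime, for prompt execution, small fees and fast blocks. The relevant measure of depth is
$$
r(d)=\frac\gamma{\gamma+e^{-d/4}}\in(0,1).
$$
To leading order, $r$ is the pool fee as a fraction of the fee plus the execution cost on a trade at the edge of the band. This is the division between fees and gas studied at fixed liquidity in [5].

### A. What One Trade Returns to the Pool

The next estimate compares the fee with the drop in $\psi(z)=z^2/(1+z^2)$. It holds at every depth, including depths where the band is very wide.

**Proposition 4.** *Let $\gamma\le1$. Suppose the return $w$ triggers a trade in (3) from a settled state $(z,d)$. Put $x=z+w$, $u=|x|-\gamma$ and $J=\psi(x)-\psi(T(x))>0$. Then $\phi(u)\le CJ$, and for every $\delta>0$,*
$$
|4\phi(u)-r(d+w)J|\le(C\gamma+\delta)J+C(\gamma|w|+w^2)\,\mathbf 1\{|w|>\delta\gamma\}, \tag{11}
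$$
*where $C$ is an absolute constant.*

*Proof.* Write $\phi=\phi(u)$ and $\rho(u)=2\gamma/(2\gamma+u)$. We have
$$
J=\frac{(u+\phi)(2\gamma+u-\phi)}{(1+x^2)(1+T(x)^2)}\le Cu(2\gamma+u). \tag{12}
$$
We first claim that
$$
|4\phi/J-\rho(u)|\le C\gamma. \tag{13}
$$
For $u\ge1$ this holds because $J$ is bounded below, $\phi\le\gamma$ and $\rho(u)\le2\gamma$. For $u\le1$, the definition of $\phi$ and the identity in (12) give
$$
\phi=\tfrac12\gamma u\,\big(1+O(\gamma+u)\big),\qquad\frac{u(2\gamma+u)}J=1+O(\gamma+u).
$$
So $4\phi/J=\rho(u)(1+O(\gamma+u))$, and $\rho(u)(\gamma+u)\le2\gamma$. This proves (13), which implies $\phi\le CJ$.

Next let $b=b(d+w)$. Then $r(d+w)=\rho(4\sinh(b/4))$, so
$$
0\le\rho(b)-r(d+w)\le2\gamma\Big(\frac1b-\frac1{4\sinh(b/4)}\Big)\le C\gamma. \tag{14}
$$

Finally, (2) and (4) give $0<u-b\le2|w|$. Hence
$$
0\le\rho(b)-\rho(u)\le\frac{4\gamma|w|}{(2\gamma+b)(2\gamma+u)} .
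$$
If $|w|\le\delta\gamma$, the right side is at most $\delta$. In every case, (12) and $u\le b+2|w|$ bound its product with $J$ by $C(\gamma|w|+w^2)$. Combining this with (13) and (14) proves (11). ∎

### B. The Beta Law

**Theorem 3.** *Let returns follow (6) with $0<\kappa<2$, and let execution be prompt. Suppose $s=\sigma/\gamma\le1/e$, and put $\varepsilon=\gamma+s\log(1/s)$. There are $\varepsilon_0>0$ and $C$, depending only on $\kappa$ and the law of $\xi$, such that the following holds whenever $\varepsilon\le\varepsilon_0$. For every $c>0$ and every settled initial state, with $r_0=r(d_0)$,*
$$
\big|q-I_{r_0}(\kappa,2-\kappa)\big|\le C\varepsilon, \tag{15}
$$
$$
C^{-1}(1-r_0)^{2-\kappa+C\varepsilon}\le1-q\le C(1-r_0)^{2-\kappa-C\varepsilon}. \tag{16}
$$

*Proof.* We perturb the proposed answer into a bounded supermartingale and a bounded submartingale. For $a\in[\kappa/2,1+\kappa/2]$ and $|\theta|\le1$, define
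$$
F(d)=I_{r(d)}(a,2-a),\qquad A=\tfrac14(r+\theta)F',\qquad\Phi(z,d)=F(d)+A(d)\psi(z).
$$
All implied constants below are uniform in $a$, $\theta$, $c$ and the state. Since $r'=r(1-r)/4$,
$$
F'=\frac{r^a(1-r)^{2-a}}{4\,\mathrm B(a,2-a)},\qquad F''=\frac{a-2r}4\,F'. \tag{17}
$$
It follows that
$$
e^{-|t|/2}\le\frac{F'(d+t)}{F'(d)}\le e^{|t|/2},\qquad|F'''|\le CF',\qquad|A^{(j)}|\le C(r+|\theta|)F'\quad(0\le j\le3). \tag{18}
$$
We split each block into the price move and the trade.

*The price move.* Let $(z,d)$ be settled and put $\omega(t)=\Phi(z+t,d+t)$. The first three derivatives of $\psi$ are bounded. Each of $\psi(z)$, $\psi'(z)$ and $\psi''(z)-2$ is $O(\min\{|z|,1\})$. By (2) and (4),
$$
r(d)\,|z|\le r(d)\,(\gamma+2e^{-d/4})\le2\gamma. \tag{19}
$$
Using (17)–(19), with $F'$ and $r$ evaluated at $d$, we get
$$
\omega'(0)=F'\big(1+O(\gamma+|\theta|)\big),
$$
$$
\omega''(0)=F''+\tfrac12rF'+F'\,O(\gamma+|\theta|)=F'\big(\tfrac a4+O(\gamma+|\theta|)\big),
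$$
and $|\omega'''(t)|\le CF'e^{|t|/2}$. We also have $\mathbb Ew=-\kappa\sigma^2/8$, $\mathbb Ew^2=\sigma^2+O(\sigma^4)$ and $\mathbb E[|w|^3e^{|w|/2}]=O(\sigma^3)$. Since $\sigma\le\gamma$, Taylor's theorem gives
$$
\mathbb E\,\omega(w)-\omega(0)=\frac{\sigma^2}8F'(d)\big(a-\kappa+O(\gamma+|\theta|)\big). \tag{20}
$$

*The trade.* Put $d^-=d+w$. A trade moves $(x,d^-)$ to $(T(x),d^-+\phi)$. We have $\phi\le\gamma$, $\psi(T(x))\le\gamma^2$ and $\phi\le CJ$. By (18), the resulting change in $\Phi$ is
$$
\tfrac14F'(d^-)\big(4\phi-(r(d^-)+\theta)J+O(\gamma J)\big).
$$
Let $\alpha>0$ satisfy $\mathbb Ee^{\alpha|\xi|}<\infty$, and apply (11) with $\delta=(4/\alpha)s\log(1/s)$. The change becomes
$$
\tfrac14F'(d^-)\big(-\theta+O(\varepsilon)\big)J+R, \tag{21}
$$
where
$$
|R|\le CF'(d)\,e^{|w|/2}(\gamma|w|+w^2)\,\mathbf 1\{|w|>\delta\gamma\}.
$$
Set $J=R=0$ if there is no trade. With $\zeta=w/\sigma$ and $\sigma\le\alpha/2$,
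$$
\mathbf 1\{|w|>\delta\gamma\}\le s^2e^{\alpha|\zeta|/2},\qquad e^{|w|/2}\le e^{\alpha|\zeta|/4},\qquad\gamma|w|+w^2\le\frac{\sigma^2}s(|\zeta|+\zeta^2).
$$
Therefore
$$
\mathbb E|R|\le C\sigma^2sF'(d)\le C\sigma^2\varepsilon F'(d). \tag{22}
$$

*Choice of parameters.* Take $\theta=\pm K\varepsilon$, with $K$ large enough to dominate the $O(\varepsilon)$ term in (21). Then take $a=\kappa\mp K'\varepsilon$, with $K'$ large enough to dominate the errors in (20) and (22). For small $\varepsilon_0$ these parameters lie in the permitted ranges. Call the resulting functions $\Phi_\pm$. Then $\Phi_+(z_n,d_n)$ is a bounded supermartingale and $\Phi_-(z_n,d_n)$ is a bounded submartingale.

By Theorem 1, almost surely $d_n\to+\infty$ on survival and $d_n\to-\infty$ on freezing. Since $F'$ vanishes at both ends and $\psi$ is bounded, both processes converge to the indicator of survival. Hence
$$
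\Phi_-(z_0,d_0)\le q\le\Phi_+(z_0,d_0). \tag{23}
$$
By (19), $|A(d_0)\psi(z_0)|\le C\varepsilon F'(d_0)\le C\varepsilon$. The derivative of $I_r(a,2-a)$ in $a$ is bounded uniformly in $r$ and in our range of $a$, because differentiating the beta density introduces only integrable logarithmic factors. This proves (15).

For (16), integrating the first bound in (18) gives $1-F\ge2F'$. So at the initial state $1-\Phi_\pm=(1-F)(1+O(\varepsilon))$. Finally, $1-I_r(a,2-a)$ lies between two constant multiples of $(1-r)^{2-a}$. Substituting in (23) completes the proof. ∎

### C. From Pool Parameters to Survival Odds

For a correctly priced pool of value $V_0$,
$$
r_0=\frac\gamma{\gamma+\eta^{1/4}\sqrt{2c/V_0}} .
$$
The transition from likely freezing to likely survival therefore occurs at pool values of order $2c/\gamma^2$. For small fees this is far above the value of order $c$ at which trades become impossible. When $\kappa=1$, the limiting survival probability is $r_0$ itself. For deep pools, (16) shows that the freezing probability decays only as a power of $V_0$, with exponent $1-\kappa/2+O(\varepsilon)$.

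Table I evaluates the leading term of (15) for the fee used in [1] and an illustrative cost. These are infinite-horizon values, and we have not evaluated the constant in the error term.

**Table I.** Values of $I_{r_0}(\kappa,2-\kappa)$ for $\eta=0.997$ and $c=5$.

| $V_0$ | $\kappa=1/2$ | $\kappa=1$ | $\kappa=3/2$ |
|---|---|---|---|
| $10^4$ | 0.37 | 0.09 | 0.01 |
| $10^6$ | 0.81 | 0.49 | 0.17 |
| $10^8$ | 0.99 | 0.90 | 0.61 |

## V. Conclusion

With a fixed execution cost, the no-trade band of a constant-product pool depends on the pool's own history, and tracking can end permanently. Under prompt execution, the signs of the price drift and of the cost-free growth rate decide which outcomes are possible. For small fees and fast blocks, a beta law gives their probabilities. When the square root of the price is a supermartingale and the fee is at most two thirds, no admissible execution rule prevents freezing. All of these results concern pools that receive only arbitrage flow. Outside order flow and new deposits are the natural remedies, and how much of either is needed remains open.
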